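# Exact Linear Convergence over Noisy, Saturating Links on Switching Networks, with Application to D-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimization, including the training of smoothed support-vector machines (D-SVM), when links saturate and every reception carries noise that never decays. The network is a weight-balanced digraph that may change after every symbol, following an unknown schedule fixed in advance. Each agent observes one noisy weighted sum per round. We show that the exact optimizer can still be reached at a linear rate, in mean square and almost surely. The costs are smooth with a strongly convex average. The agents are synchronous, share a random seed, and know their number and bounds on the problem parameters.

With $n$ agents, dimension $m$, condition number $Q$, noise level $\sigma$, and average algebraic connectivity $\lambda$ over windows of $B$ rounds, each digit of accuracy costs $\tilde O\big(m\sqrt Q\,(n\sigma^2/\lambda^2+B/\lambda)\big)$ rounds. The noise is independent across agents and i.i.d. in time. It may be sub-Gaussian or, if $\sigma$ is at least the saturation level, have an unknown law without any moments. For bounded $Q$, and whenever the first term dominates, this cost is optimal among all algorithms up to logarithmic factors. A slower linear rate holds on unbalanced digraphs with link-dependent nonlinearities and bounded delays.

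## 1 Introduction

**Background:** In D-SVM, agents train a common classifier while keeping their samples. Doostmohammadian, Aghasi and Zarrabi [1] ask whether the exact classifier can be computed when links distort the signals and the network switches. They study gradient tracking (GT) under quantization and clipping, and they suggest nonlinear links as a defence against impulsive noise. Their analysis, however, contains no noise.

Noise changes the problem in three ways. First, GT relies on a conserved sum, which noise turns into a random walk. Second, saturation prevents the agents from overpowering the noise. Third, switching prevents them from coding over individual links, since a link may last for a single symbol and its receiver does not know who is speaking. This paper determines whether linear convergence survives these three effects together, and what they cost.

**Literature Review:** The usual treatment of link noise uses diminishing gains, for consensus [2] and for optimization [3,4]. Noise-robust GT converges linearly to a neighbourhood of the optimizer [5], or exactly with diminishing gains [6]. Nonlinear receivers handle impulsive noise in consensus and estimation [7,8]. See [9] for a recent survey. The rates of exact convergence in this line of work are polynomial in time.

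Linear rates are known for noiseless finite-bit links [10] and for ideal links on time-varying graphs [11]. On a fixed graph with separate point-to-point channels, interactive coding removes noise [12,13] and gives exponentially fast consensus [14]. Sums can be computed over a fixed multiple-access channel [15], and a bit can be spread through uniformly random noisy meetings [16]. Cut-set lower bounds for fixed networks appear in [17]. We know of no earlier linear rate under persistent noise on an unknown, arbitrarily switching network.

**Contributions:** Under the assumptions of Sections 2 and 3 we prove the following.

1. A GT method with one-bit symbols converges exactly and linearly (Theorem 1). It needs no leader, identifiers, link weights or noise distribution.
2. Linear convergence persists, at a slower rate, without weight balance, with a different nonlinearity on each link, and with bounded delays (Theorem 2). These are the directions left open in [1], treated here with a different algorithm.
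3. Every algorithm needs order $mn\sigma^2/\lambda^2$ rounds per digit at high accuracy (Theorem 3). This matches Theorem 1 up to logarithms when $Q$ is bounded and $B\le n\sigma^2/\lambda$.

The method first turns noisy consensus into exact counting at the optimal cost. It then protects the two linear invariants of GT by checksums that the network adds up, and erases digits that fail the check. We borrow average-preserving random quantization [18], modulo transmission [19], Fourier deconvolution [20], rewinding after errors [12,13], and the idea of coding a trajectory [21].

**Paper organization:** Section 2 collects preliminaries and Section 3 states the problem. Section 4 describes the method and Section 5 proves convergence. Section 6 gives the lower bound, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

$\|\cdot\|$ is the Euclidean norm and $\bar v$ is the mean of the entries of $\mathbf v$. We write $[a]$ for the nearest integer (componentwise for vectors), $\{a\}$ for the fractional part, and $|a|_{\mathbb T}=|a-[a]|$. The symbol $\tilde O$ hides an absolute constant and a fixed power of $\log(2mnQB(1+\sigma)/\lambda)$. It hides no dependence on time or on the target accuracy.

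### 2.2 Recall on Algebraic Graph Theory

There are $n\ge2$ agents. In round $t$ the link $j\to i$ has weight $w_{ij}(t)\ge0$. Put

$$(\mathcal L_t\mathbf v)_i=\sum_jw_{ij}(t)(v_i-v_j),\qquad \mathcal E_t(\mathbf v)=\tfrac12\sum_{i,j}w_{ij}(t)(v_i-v_j)^2 .$$

A *window* is a set of rounds $\{kB,\dots,kB+B-1\}$.

**Assumption 1.** The weights are fixed in advance, and $\sum_jw_{ij}(t)=\sum_jw_{ji}(t)\le1$. For some $\lambda\in(0,1]$, every window $I$ satisfies $\sum_{t\in I}\mathcal E_t(\mathbf v)\ge B\lambda\|\mathbf v-\bar v\mathbf 1\|^2$ for all $\mathbf v$.

**Lemma 1.** Let Assumption 1 hold and $0<h\le1/(2B)$. Then

$$\|\mathcal L_t\mathbf v\|^2\le2\mathcal E_t(\mathbf v),\qquad \|(I-h\mathcal L_t)\mathbf v\|^2\le\|\mathbf v\|^2-h\mathcal E_t(\mathbf v),\tag{1}$$

and the same holds for $\mathcal L_t^\top$. A product of $T$ consecutive matrices $I-h\mathcal L_t$ is doubly stochastic and has norm at most $2e^{-h\lambda T/8}$ on $\mathbf 1^\perp$.

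*Proof.* Balance gives double stochasticity and $\mathbf v^\top\mathcal L_t\mathbf v=\mathcal E_t(\mathbf v)\le2\|\mathbf v\|^2$. Cauchy–Schwarz gives the first inequality in (1), and the second follows from $h\le1/2$. The transpose is the Laplacian of the reversed graph.

Let $\mathbf v_t\perp\mathbf 1$ evolve through one window from $\mathbf v_0$, and put $S=\sum_t\mathcal E_t(\mathbf v_t)$. By (1), $\|\mathbf v_t-\mathbf v_0\|^2\le2h^2BS$. Hence

$$B\lambda\|\mathbf v_0\|^2\le\sum_t\mathcal E_t(\mathbf v_0)\le2S+8h^2B^2S\le4S.$$

Each window therefore multiplies the squared norm by at most $1-hB\lambda/4$. Any $T$ consecutive rounds contain at least $T/B-2$ windows. ∎

### 2.3 Auxiliary Results on Concentration and Acceleration

A variable $X$ is *$A$-sub-Gaussian* if $\mathbb Ee^{aX}\le e^{a^2A^2/2}$ for all real $a$. A centred variable with values in an interval of length $2A$ has this property. If $X_k$ is $A_k$-sub-Gaussian given its past and $\sum A_k^2\le V$, the Azuma–Hoeffding inequality gives

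$$\mathbb P\Big(\big|\textstyle\sum_k X_k\big|>a\Big)\le2e^{-a^2/(2V)}.\tag{2}$$

We also use a standard perturbation bound for Nesterov's method [22].

**Lemma 2.** Let $F$ be $1/Q$-strongly convex with 1-Lipschitz gradient and minimizer $\mathbf x^*$. Put $\theta=Q^{-1/2}$. Starting from $\mathbf p_0=\mathbf v_0$ within distance $R$ of $\mathbf x^*$, let

$$\mathbf q_j=\frac{\mathbf p_j+\theta\mathbf v_j}{1+\theta},\qquad \mathbf p_{j+1}=\mathbf q_j-\mathbf d_j,\qquad \mathbf v_{j+1}=(1-\theta)\mathbf v_j+\theta\mathbf q_j-\mathbf d_j/\theta,\tag{3}$$

where $\|\mathbf d_j-\nabla F(\mathbf q_j)\|\le\eta$. Then $\mathbf p_j,\mathbf v_j,\mathbf q_j$ lie within $\sqrt{2Q}\,e^{-j\theta/2}R+3Q\eta$ of $\mathbf x^*$.

*Proof.* Assume $F(\mathbf x^*)=0$ and put $V=F(\mathbf p)+\frac{\theta^2}2\|\mathbf v-\mathbf x^*\|^2$. For an exact gradient, $F(\mathbf p^+)\le F(\mathbf q)-\|\mathbf d\|^2/2$. Expanding the square and using $\theta(\mathbf v-\mathbf q)=\mathbf q-\mathbf p$ gives

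$$\begin{aligned}V^+\le{}&(1-\theta)\big(F(\mathbf q)+\mathbf d^\top(\mathbf p-\mathbf q)+\tfrac{\theta^2}2\|\mathbf v-\mathbf x^*\|^2\big)\\&+\theta\big(F(\mathbf q)+\mathbf d^\top(\mathbf x^*-\mathbf q)+\tfrac{\theta^2}2\|\mathbf q-\mathbf x^*\|^2\big)\le(1-\theta)V.\end{aligned}$$

Since $\sqrt F$ is $2^{-1/2}$-Lipschitz, the gradient error changes $\sqrt{V^+}$ by at most $\eta$. Thus $\sqrt{V_j}\le e^{-j\theta/2}R+2\eta/\theta$. All three distances are at most $\sqrt{2QV_j}$. ∎

## 3 Problem Statement

### 3.1 Mathematical Formulation

Agent $i$ knows $f_i:\mathbb R^m\to\mathbb R$. Every agent must estimate the minimizer $\mathbf x^*$ of $F=\frac1n\sum_if_i$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz with $\|\nabla f_i(\mathbf 0)\|\le G$, and $F$ is $\mu$-strongly convex. We put $Q=L/\mu$.

In each round, agent $i$ emits one scalar $u_i(t)$ and observes only

$$r_i(t)=s_i(t)+\xi_i(t),\qquad s_i(t)=\sum_jw_{ij}(t)\big(g(u_j(t))-g(u_i(t))\big).\tag{4}$$

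This is the coupling term of [1] with noise added.

**Assumption 3.** The link saturates: $|g|\le1$ and $g(\pm1)=\pm1$.

Clipping, the sign function and a clipped logarithmic quantizer all qualify. A common link gain can be absorbed into the weights.

**Assumption 4.** The variables $\xi_i(t)$ are independent, with laws that may depend on $i$ but not on $t$. One of the following holds.

- (I) *Impulsive noise:* $\sigma\ge1$ and $\mathbb P(|\xi_i(t)|>\sigma)\le1/10$ for all $i$.
- (II) *Light-tailed noise:* $\sigma>0$ and every $\xi_i(t)$ is $\sigma$-sub-Gaussian.

Every law on $\mathbb R$ satisfies (I) for some $\sigma$, including biased laws and laws without a mean.

The agents know $n,B,\lambda,\sigma,L,\mu,G$ and which case applies. They have a common clock, private coins and a shared random sequence, all independent of the noise. They know neither the weights nor the noise laws.

### 3.2 Application in D-SVM

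Let $\mathbf x=[\boldsymbol\omega;\nu]$, and let agent $i$ hold samples $\boldsymbol\chi^i_j$ with labels $l^i_j=\pm1$. The smoothed D-SVM cost of [1] is

$$f_i(\mathbf x)=\boldsymbol\omega^\top\boldsymbol\omega+\frac C\rho\sum_j\log\Big(1+e^{\rho(1-l^i_j(\boldsymbol\omega^\top\boldsymbol\chi^i_j-\nu))}\Big).$$

Its gradient is Lipschitz. If both labels occur in the network, $F$ is coercive with a positive definite Hessian.

Given a bound $R\ge\|\mathbf x^*\|$, add $\max\{\|\mathbf x\|-R,0\}^2$ to each $f_i$. This convex term has a 2-Lipschitz gradient and leaves the minimizer unchanged. Its Hessian is at least $I$ outside the ball of radius $2R$, and on that ball $\nabla^2F$ is bounded below by compactness. So Assumption 2 holds, and the results below yield the exact minimizer of the pooled D-SVM cost.

## 4 Proposed Dynamics subject to Link Noise

### 4.1 The Receiver

Clipping $r_i$ suppresses impulses, but its mean is a nonlinear function of $s_i$, which breaks conservation of the sum. We need a bounded receiver that is almost unbiased.

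**Lemma 3.** Let Assumption 4 hold and $\beta\in(0,1)$. From $r=s+\xi$ with $|s|\le2$, and from $O(K^2)$ further independent samples of $\xi$, an agent can compute $\hat s$ such that $|\mathbb E\hat s-s|\le\beta$ and $\hat s-\mathbb E\hat s$ is $A$-sub-Gaussian. Here $A\le40K^2\sigma$ and $K=O(\log(2(1+\sigma)/\beta))$.

*Proof.* In case (II) take $\hat s=r$, which has no bias. Consider case (I). Integrating

$$|1-e^{\mathrm i\phi}|^{2K}=\sum_{|k|\le K}(-1)^k\binom{2K}{K-k}e^{\mathrm ik\phi}$$

and dividing by $\binom{2K}K$ gives coefficients $|c_k|\le2$ with $|\phi-\sum_{k=1}^Kc_k\sin k\phi|\le|\phi|^{2K+1}$. With $\varpi=1/(10K\sigma)$, this yields

$$\Big|s-\varpi^{-1}\sum_kc_k\sin(k\varpi s)\Big|\le2\cdot25^{-K}.\tag{5}$$

Let $\varphi_k=\mathbb Ee^{\mathrm ik\varpi\xi}$. By (I), $|1-\varphi_k|\le0.3$ for $k\le K$. Take $K$ batches of $100K$ noise samples. Let $Z_{kl}$ be one minus the mean of $e^{\mathrm ik\varpi\xi}$ over batch $l$, projected onto the disc of radius $1/2$. By (2), the projection acts with probability at most $4e^{-K}$. Hence $|\mathbb EZ_{kl}-(1-\varphi_k)|\le8e^{-K}$.

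Put $Y_k=\sum_{j=0}^K\prod_{l=1}^jZ_{kl}$. Then $|Y_k|\le2$. Independence of the batches and the geometric series give $|\mathbb EY_k-1/\varphi_k|\le24\cdot2^{-K}$. Define

$$\hat s=\varpi^{-1}\sum_{k=1}^Kc_k\operatorname{Im}\big(Y_ke^{\mathrm ik\varpi r}\big).$$

Then $|\hat s|\le40K^2\sigma$. Since $\mathbb Ee^{\mathrm ik\varpi r}=\varphi_ke^{\mathrm ik\varpi s}$, (5) bounds the bias by $500K^2\sigma2^{-K}$. Choose $K$ to make this at most $\beta$. ∎

The extra samples come from *silent rounds*, in which all agents send the same symbol, so that $r_i=\xi_i$. Each run of $T$ active rounds is preceded by $O(K^2T)$ silent ones, and each sample is used once.

### 4.2 The Consensus Layer

Agent $i$ keeps a scalar $v_i$. It sends a random $u_i\in\{-1,1\}$ whose mean is $v_i$ clipped to $[-1,1]$, and updates

$$v_i(t+1)=v_i(t)+h\,\hat s_i(t).\tag{6}$$

Put $\ell=\lceil\log_2n\rceil+1$ and $\delta=1/(20\ell)$.

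**Lemma 4.** Under Assumptions 1, 3 and 4, there are $h$ and $T=\tilde O(n\sigma^2/\lambda^2+B/\lambda)$ with the following property. From any starting round and any $\mathbf v(0)\in[-\frac12,\frac12]^n$, with probability at least $1-\delta$,

$$\max_i|v_i(T)-\bar v(0)|\le\delta,\qquad\Big|\sum_iv_i(T)-\sum_iv_i(0)\Big|\le\delta.\tag{7}$$

*Proof.* Let $\Gamma=8\ln(4\sqrt n/\delta)$, $T\ge2B\Gamma/\lambda$, $h=\Gamma/(\lambda T)$ and $\beta=\delta\lambda/(4n\Gamma)$. Write

$$\mathbf u_t=\operatorname{clip}\mathbf v(t)+\boldsymbol\zeta_t,\qquad\hat{\mathbf s}_t=-\mathcal L_t\mathbf u_t+\mathbf b_t+\boldsymbol\varepsilon_t,$$

where $\|\mathbf b_t\|_\infty\le\beta$. Reveal the silent samples in the order in which they are used. Given the past, the entries of $\boldsymbol\zeta_t$ are independent and 1-sub-Gaussian. Given also $\mathbf u_t$, the entries of $\boldsymbol\varepsilon_t$ are independent and $A$-sub-Gaussian.

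Let $\Phi(t,k)=(I-h\mathcal L_{t-1})\cdots(I-h\mathcal L_k)$. Until clipping first acts, $\mathbf v(t)$ equals

$$\Phi(t,0)\mathbf v(0)+h\sum_{k<t}\Phi(t,k+1)\mathbf b_k+\mathbf N(t),\qquad \mathbf N(t)=h\sum_{k<t}\Phi(t,k+1)(\boldsymbol\varepsilon_k-\mathcal L_k\boldsymbol\zeta_k).\tag{8}$$

Fix $i$ and $t$, and let $\boldsymbol\pi_k^\top$ be row $i$ of $\Phi(t,k+1)$. Then $\|\boldsymbol\pi_k\|\le1$ and $\boldsymbol\pi_{k-1}=(I-h\mathcal L_k^\top)\boldsymbol\pi_k$. Telescoping (1) gives $h^2\sum_k\|\mathcal L_k^\top\boldsymbol\pi_k\|^2\le2h$. Also $\mathbf 1^\top\mathcal L_k=0$. So (2) applies to every $N_i(t)$, and to $\mathbf 1^\top\mathbf N(T)$, with

$$V=nh^2A^2T+2h=\frac1T\Big(\frac{nA^2\Gamma^2}{\lambda^2}+\frac{2\Gamma}\lambda\Big).$$

Some $T$ of the stated order satisfies $2(nT+1)e^{-\delta^2/(32V)}\le\delta$. Then, with probability at least $1-\delta$, all these $nT+1$ quantities have absolute value at most $\delta/4$.

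On this event, consider the other two terms of (8). The entries of the bias term are at most $hT\beta=\delta/(4n)$ in absolute value, and those of the first term at most $1/2$. By induction, clipping never acts. The first term preserves the sum, and by Lemma 1 its entries at time $T$ are within $\sqrt n\,e^{-\Gamma/8}=\delta/4$ of $\bar v(0)$. This proves (7). ∎

In (7), the network as a whole retains the mean to within $\delta/n$, while each agent sees it only to within $\delta$. The next lemma extracts the hidden precision. A *count with error $p$* is a protocol of fixed length that takes one bit $\alpha_i$ from each agent. With probability at least $1-p$ given the past, it delivers $\sum_i\alpha_i$ to all agents.

**Lemma 5.** Under Assumptions 1, 3 and 4, a count with error $p$ takes $\tilde O(n\sigma^2/\lambda^2+B/\lambda)\cdot\log(2/p)$ rounds.

*Proof.* Set $v_i^0=\alpha_i-\frac12$. For $k=0,\dots,\ell-1$, run (6) from $\mathbf v^k$ and call the output $\hat{\mathbf v}^k$. Then draw a fresh shared $\vartheta_k$, uniform on $[0,1)$, and put

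$$D_i^k=[2\hat v_i^k+\vartheta_k],\qquad v_i^{k+1}=2\hat v_i^k+\vartheta_k-D_i^k\in[-\tfrac12,\tfrac12].$$

When (7) holds, the numbers $2\hat v_i^k$ lie in an interval of length $4\delta$. The $D_i^k$ then share one value $D^k$ with probability at least $1-4\delta$. So all stages succeed with probability at least $1-5\ell\delta=3/4$.

In that case $S_k=\sum_iv_i^k$ satisfies $|S_k-\frac12S_{k+1}-\frac n2(D^k-\vartheta_k)|\le\delta$. Therefore

$$\Big|\sum_i\alpha_i-\frac n2-n\sum_{k<\ell}2^{-k-1}(D^k-\vartheta_k)\Big|\le2\delta+2^{-\ell-1}n<\frac12 .$$

Every agent now obtains the sum by rounding. Repeat the procedure $\lceil8\ln(2/p)\rceil$ times and take medians. By (2), the error probability is at most $p$. ∎

Two operations are built from counts.

*Sums.* Integers in $[-U,U]$ are added by shifting them by $U$ and counting each binary digit. Inputs outside this range are clipped first.

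*Checksums.* Let each agent hold a finitely supported integer sequence $\mathbf v_i$, and put $P=4n(36n)^{50}$. Draw a fresh shared sequence $\boldsymbol\vartheta$ with independent uniform entries in $[0,1)$. The agents add the integers $\lfloor P\{\boldsymbol\vartheta^\top\mathbf v_i\}\rfloor$ and divide by $P$, obtaining $o$. An integer sequence $\mathbf v$ *matches* if $|o-\boldsymbol\vartheta^\top\mathbf v|_{\mathbb T}\le n/P$.

If the counts are correct, $\sum_i\mathbf v_i$ matches. Any other $\mathbf v$ can match only if

$$\Big|\boldsymbol\vartheta^\top\Big(\mathbf v-\sum_i\mathbf v_i\Big)\Big|_{\mathbb T}\le2n/P.\tag{9}$$

A nonzero integer combination of independent uniform variables is uniform modulo 1. So for a fixed nonzero difference, (9) has probability $(36n)^{-50}$. A checksum uses $O(\log n)$ counts, however long the sequences are.

### 4.3 The Gradient-Tracking Layer

Rescale so that $L=G=1$, and put $\Delta_k=2^{-k}/(8Q\sqrt m)$. Agent $i$ keeps a stack of *digits* $(\mathbf a_{ik},\mathbf b_{ik})\in\mathbb Z^m\times\mathbb Z^m$ for $k=1,\dots,k_i$. The stack starts empty, and $k_i$ is its *height*. It defines the estimate, the offset and the tracker

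$$\mathbf x_i=\sum_k\Delta_k\mathbf a_{ik},\qquad\mathbf z_i=\frac1n\sum_k\Delta_k\mathbf b_{ik},\qquad\mathbf y_i=\nabla f_i(\mathbf x_i)-\mathbf z_i.$$

An agent at height $k$ pushes a digit only if the new values pass the local test

$$\|\mathbf y_i^{\rm new}\|\le2^{-k-1},\qquad\|\mathbf x_i^{\rm new}-\mathbf x_i\|\le2Q\,2^{-k}.\tag{10}$$

Level $k\le\min_ik_i$ is *sound* if, for every $l\le k$, the $\mathbf a_{il}$ agree across agents and $\sum_i\mathbf b_{il}=\mathbf 0$. These are the consensus and conservation invariants of GT.

Truncating all stacks at a sound level $k$ gives a common point $\mathbf x$ with $\nabla F(\mathbf x)=\frac1n\sum_i\mathbf y_i$. By (10), or by Assumption 2 when $k=0$, every $\|\mathbf y_i\|\le2^{-k}$. Thus

$$\|\mathbf x-\mathbf x^*\|\le Q\,2^{-k}.\tag{11}$$

*Refinement.* An agent at height $k$ sets $\Delta=\Delta_{k+1}$ and $\mathbf c_i(\mathbf q)=[(\nabla f_i(\mathbf q)-\mathbf z_i)/\Delta]$. It runs $J=\lceil2\sqrt Q\ln(6Q^{3/2})\rceil$ steps of (3) from $\mathbf x_i$, with $\mathbf d_j=\frac\Delta n\sum_l\mathbf c_l(\mathbf q_j)$. The network computes these sums with $U=\lceil65Q^{5/2}\sqrt m\rceil$. After one more sum, the agent proposes the digit

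$$\mathbf a=[(\mathbf p_J-\mathbf x_i)/\Delta],\qquad\mathbf b=n\,\mathbf c_i(\mathbf x')-\sum_l\mathbf c_l(\mathbf x'),\qquad\text{where }\mathbf x'=\mathbf x_i+\Delta\mathbf a.$$

**Lemma 6.** Suppose all heights equal $k$, level $k$ is sound, and all counts in the refinement are correct. Then every proposal passes (10), and pushing the proposals makes level $k+1$ sound.

*Proof.* All agents start from the same $\mathbf x$ and compute the same iterates. Since $\sum_i\mathbf z_i=\mathbf 0$, the gradient error is at most $\eta=\sqrt m\Delta/2=2^{-k}/(32Q)$ as long as no input is clipped. By (11) and Lemma 2, each query point satisfies

$$\|\nabla f_i(\mathbf q)-\mathbf z_i\|\le2^{-k}+\|\mathbf q-\mathbf x\|\le4Q^{3/2}2^{-k}.$$

So the entries of $\mathbf c_i$ lie in $[-U,U]$, and by induction no input is clipped.

Lemma 2 also gives $\|\mathbf x'-\mathbf x^*\|\le\frac142^{-k}+3Q\eta+\eta\le\frac382^{-k}$. With (11), this proves the second part of (10). The new tracker differs from $\nabla F(\mathbf x')$ by at most $2\eta$, so its norm is at most $\frac7{16}2^{-k}$. Finally, the digits $\mathbf a$ agree and the digits $\mathbf b$ sum to zero. ∎

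The algorithm runs in epochs $e=1,2,\dots$ of equal length. In each epoch, every agent performs the following steps with its own, possibly wrong, results of the counts.

1. Compute a checksum of the heights. Consider integer paths $H'_0=0,H'_1,\dots,H'_e$ with steps of size at most $n$. By dynamic programming, choose one with the fewest mismatches against the height checksums of epochs $1,\dots,e$. Let $\hat H_i$ be its endpoint. Count the number $N_1$ of agents with $nk_i\ne\hat H_i$.
2. Compute checksums of the whole sequences $\mathbf a_i=(\mathbf a_{ik})_k$ and $\mathbf b_i=(\mathbf b_{ik})_k$. Count the number $N_2$ of agents for which $n\mathbf a_i$ fails to match the first checksum or $\mathbf 0$ fails to match the second.
3. Run the refinement.
4. Update the stack:
   - If $N_1>0$, pop the top digit when $nk_i>\hat H_i$, and otherwise do nothing.
   - Otherwise, if $N_2>0$, pop the top digit.
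   - Otherwise, push the proposal if it passes (10).

Popping an empty stack does nothing. Step 1 avoids transmitting the heights themselves, which would make the epochs grow with time and destroy the linear rate.

An epoch uses $N_c=\tilde O(m\sqrt Q)$ counts. Each is run with error $p=2^{-101}/N_c$.

## 5 Convergence Analysis via a Potential Function

Let $H_e=\sum_ik_i$ at the start of epoch $e$, and put $H_0=0$. Call an epoch *faulty* if either

- some count errs, or
- the heights are equal, their level is not sound, and yet $N_2=0$.

By (9), an epoch is faulty with conditional probability at most $2^{-101}+(36n)^{-50}\le2^{-100}$. Let $N_f$ be the number of faulty epochs among the first $M$. A union bound over subsets gives

$$\mathbb P(N_f\ge M/50)\le2^M\big(2^{-100}\big)^{M/50}=2^{-M}.\tag{12}$$

Call epoch $e$ *misled* if $\hat H_i\ne H_e$ for some agent $i$.

**Lemma 7.** With probability at least $1-2^{-M}$, at most $2N_f+M/50$ of the first $M$ epochs are misled.

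*Proof.* Let epoch $e$ be misled, and let $H'$ be the path of an agent with a wrong endpoint. Let $e_0<e$ be the last index at which $H'$ and $H$ agree, and let $f$ be the number of faulty epochs in $(e_0,e]$.

Replacing $H'$ by $H$ on this interval gives an admissible path, and $H$ mismatches only in faulty epochs. By optimality, $H'$ has at most $f$ mismatches there. So at least $e-e_0-2f$ epochs $j$ of the interval are not faulty and are matched by $H'_j$. In each of them, $d_j=H'_j-H_j$ satisfies

$$d_j\ne0,\qquad|\vartheta_jd_j|_{\mathbb T}\le2n/P,$$

where $\vartheta_j$ is the coefficient of the height checksum. Call such an index a *collision*.

Take the interval of the last misled epoch up to $M$. Then take the interval of the last misled epoch not yet covered, and continue. This gives disjoint intervals that cover all misled epochs. Define $d_j$ as above on these intervals, and put $d_j=0$ elsewhere. The number of misled epochs is at most $2N_f$ plus the number of collisions of $d$.

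Each $d_j$ is within $2n$ of either $0$ or $d_{j-1}$. So $d$ belongs to a deterministic family of at most $(8n+2)^M\le(9n)^M$ sequences. For a fixed member of this family, collisions are independent, each with probability at most $(36n)^{-50}$. The probability that some member has at least $M/50$ collisions is therefore at most $(9n)^M2^M(36n)^{-M}=2^{-M}$. ∎

Let $\mathbf x_i(t)$ be the estimate of agent $i$ after the last epoch completed within $t$ rounds.

**Theorem 1.** Let Assumptions 1–4 hold. The epochs have length

$$\tau=\tilde O\Big(m\sqrt Q\,\Big(\frac{n\sigma^2}{\lambda^2}+\frac B\lambda\Big)\Big),$$

and for every $t\ge0$,

$$\mathbb E\max_i\|\mathbf x_i(t)-\mathbf x^*\|^2\le75\,(G/\mu)^2\,2^{-\lfloor t/\tau\rfloor}.\tag{13}$$

Moreover, almost surely, $\max_i\|\mathbf x_i(t)-\mathbf x^*\|^2\le25(G/\mu)^22^{-\lfloor t/\tau\rfloor}$ for all large $t$.

*Proof.* The bound on $\tau$ follows from Lemma 5. Let $k_*$ be the largest sound level. By (11) and the second part of (10), at all times

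$$\|\mathbf x_i-\mathbf x^*\|\le Q2^{-k_*}+\sum_{k\ge k_*}2Q\,2^{-k}=5Q\,2^{-k_*}.\tag{14}$$

Consider the potential $\Psi=2k_*-\max_ik_i$. It starts at zero and never exceeds $k_*$. In an epoch that is neither faulty nor misled, there are three cases.

- *The heights differ.* Exactly the agents above the mean height pop. The maximum falls by one, and the first $\min_ik_i$ digits of every stack are untouched.
- *The heights are equal and exceed $k_*$.* Then $N_1=0$ and $N_2>0$, so all agents pop. The maximum falls by one and $k_*$ is unchanged.
- *All heights equal $k_*$.* Then $N_1=N_2=0$. By Lemma 6, both $k_*$ and the maximum rise by one.

In each case $\Psi$ rises by one. In any other epoch, $k_*$ falls by at most one and the maximum rises by at most one, so $\Psi$ falls by at most three.

By (12) and Lemma 7, with probability at least $1-2^{1-M}$, at most $3N_f+M/50\le4M/50$ of the first $M$ epochs are faulty or misled. On this event,

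$$k_*\ge\Psi\ge M-16M/50\ge M/2.$$

By (14), the squared error is at most $25Q^22^{-M}$ on this event and at most $25Q^2$ otherwise. Undoing the scaling replaces $Q$ by $G/\mu$ and gives (13). The almost sure bound follows from the Borel–Cantelli lemma. ∎

**Remark 1.** Take $B=1$ and light-tailed noise with $\sigma^2\le\lambda/n$. A digit then costs the equivalent of $\tilde O(\sqrt Q/\lambda)$ vector exchanges. Up to logarithms, this is the cost of the optimal first-order methods for ideal links on time-varying graphs [11].

The proof of Theorem 1 uses the network only through counts. This allows much weaker link conditions. Replace the signal in (4) by

$$s_i(t)=\sum_jw_{ij}(t)\Big(g_{ijt}\big(u_j(t-d_{ijt})\big)-g_{ijt}\big(u_i(t)\big)\Big),$$

with unknown maps $g_{ijt}$ and unknown delays $d_{ijt}\in\{0,\dots,B\}$, all fixed in advance. Symbols before time zero are taken to be 0.

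**Theorem 2.** Let Assumptions 2 and 4 hold. For known $\kappa,\gamma\in(0,1]$, suppose that

- $g_{ijt}(0)=0$ and $\kappa\le g_{ijt}(1)\le1$;
- $\sum_jw_{ij}(t)\le1$;
- $\sum_{t\in I}\sum_{j\in S,\,i\notin S}w_{ij}(t)\ge\gamma B$ for every window $I$ and every nonempty proper set $S$ of agents.

Then, with a different count, the conclusions of Theorem 1 hold with

$$\tau=\tilde O\Big(m\sqrt Q\,\Big(\frac{n^3\sigma^2}{\kappa^2\gamma^2}+n^2B\Big)\Big),$$

where $\kappa\gamma$ replaces $\lambda$ in the hidden logarithm.

*Proof.* We first compute the OR of the agents' bits with error $p'$. All agents send 0 for $B$ rounds, and also during the silent rounds that follow. Then $T$ rounds are run.

Agents with bit 1 are *active* and send 1. The others are *passive*: they send 0 and accumulate $\hat s_i$. A passive agent becomes active once its total exceeds

$$\Theta=A\sqrt{2T\ln(2nT/p')}+T\beta .$$

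Here $\beta=1/T$ in case (I), and $\beta=0$ in case (II). By (2), with probability at least $1-p'$, all partial sums of $\hat s_i-s_i$ are at most $\Theta$ in absolute value. Assume this event. If all bits are 0, nobody becomes active.

Suppose instead that some bit is 1 and some agent stays passive to the end. Passive agents receive nonnegative signals, and each can receive a total of at most $2\Theta$ while remaining passive.

Discard the first full window, every window containing an activation, and every window following one. At least $T/B-2n-3$ windows remain. In each of them, the active agents have already been sending 1 for at least $B$ rounds, so the passive agents receive a total signal of at least $\kappa\gamma B$. Hence

$$\kappa\gamma\big(T-(2n+3)B\big)\le2n\Theta .$$

This fails for some $T$ of order $n^2\sigma^2/(\kappa\gamma)^2+nB$, up to logarithmic factors that include $\log(1/p')$. For this $T$, every agent's final state equals the OR.

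To count with error $p$, the agents with bit 1 draw private random labels of $\ell'=\lceil\log_2(n^2/p)\rceil$ bits. The labels are distinct with probability at least $1-p/2$. The network lists the occupied prefixes level by level, using one OR for each of the two extensions of each prefix. This takes at most $2n\ell'$ ORs, padded to a fixed length, and reveals the number of labels. Take $p'=p/(4n\ell')$ and repeat the proof of Theorem 1. ∎

## 6 Worst-Case Networks and a Matching Lower Bound

In this section an algorithm may use real symbols, identifiers, shared randomness and unlimited computation. It may also know $g$ and the noise law. The noise is $\mathcal N(0,\sigma^2/4)$, which satisfies (II), and also (I) when $\sigma\ge1$.

**Theorem 3.** Let $g$ satisfy Assumption 3.

(a) For all parameter values, every algorithm and every $t$, there is an instance satisfying Assumptions 1 and 2 with

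$$\mathbb E\|\mathbf x_2(t)-\mathbf x^*\|^2\ge\frac{(G/L)^2}{5n^2}\exp\Big(-\frac{4\lambda^2t}{mn\sigma^2}\Big).$$

(b) Suppose $\sigma\ge1$ and $\lambda B\le1/6$. The same bound, with $4t$ replaced by $8000(t+B)$, holds on a network in which agent 1 has just one link per window. That link is bidirectional, lasts one round and has weight $3\lambda B$.

*Proof.* Scale to $L=G=1$. Take $f_1=\frac12\|\mathbf x-\boldsymbol\phi\|^2$ and $f_i=\frac12\|\mathbf x\|^2$ for $i\ge2$, with $\boldsymbol\phi$ uniform on $[-m^{-1/2},m^{-1/2}]^m$. Then $\mathbf x^*=\boldsymbol\phi/n$.

Let $\mathcal H_t$ consist of the shared randomness, the coins of agents $2,\dots,n$, and their observations in the first $t$ rounds. Let $I_t$ be the mutual information between $\boldsymbol\phi$ and $\mathcal H_t$, and put $D=\mathbb E\|n\mathbf x_2(t)-\boldsymbol\phi\|^2$. The Gaussian law maximizes entropy for a given second moment, so

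$$I_t\ge m\ln\frac2{\sqrt m}-\frac m2\ln\frac{2\pi eD}m,\qquad\text{hence}\qquad D\ge\tfrac15e^{-2I_t/m}.\tag{15}$$

It remains to bound $I_t$, since a bound on average over instances holds for some fixed instance. We use the fact that mutual information is at most the mean Kullback–Leibler divergence to any reference law.

(a) Take $w_{ij}=\lambda/n$ for all $i\ne j$. Given $\mathcal H_t$, the next observations of agents $2,\dots,n$ equal a known vector, plus $\frac\lambda ng(u_1)\mathbf 1$, plus noise. Use as reference the law without the middle term. Then

$$I_{t+1}-I_t\le(n-1)\frac{\lambda^2}{n^2}\cdot\frac2{\sigma^2}\le\frac{2\lambda^2}{n\sigma^2},$$

and (15) gives the claim.

(b) Join agents $2,\dots,n$ by a fixed complete graph with weights $1/(2(n-1))$. Independently in each window, choose a uniform round and a uniform agent $j\ge2$. In that round, join 1 and $j$ with weight $w=3\lambda B\le\frac12$.

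Let $\bar v'$ be the mean of $v_2,\dots,v_n$, and put $S=\sum_{i\ge2}(v_i-\bar v')^2$. The sum of $\mathcal E_t(\mathbf v)$ over the window is $w(v_1-v_j)^2+BS/2$. Also $\|\mathbf v-\bar v\mathbf 1\|^2\le2(v_1-v_j)^2+3S$. So Assumption 1 holds.

Consider one window. Condition on $\boldsymbol\phi$, on all coins, on everything before the window, and on the noise of agent 1 within it. Until the link appears, agent 1 observes only its own noise. The symbol $u_1(t)$ that it would send if the link appeared in round $t$ is therefore fixed.

Use as reference the law $\mathbb P_0$ of the other agents' observations when no link appears. Given their history, this law does not depend on agent 1. Let $\eta_{tj}$ be $r_j(t)$ minus the contribution of the fixed graph. Under $\mathbb P_0$, these variables are independent $\mathcal N(0,\sigma^2/4)$. The likelihood ratio of the true law is

$$\Lambda=\frac1{(n-1)B}\sum_{t,j}\Lambda_{tj},\qquad\Lambda_{tj}=\exp\frac{4s_{tj}\eta_{tj}-2s_{tj}^2}{\sigma^2},$$

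where $s_{tj}=w\big(g(u_1(t))-g(u_j(t))\big)$ is determined by earlier observations and $|s_{tj}|\le2w$.

Under $\mathbb P_0$, the variables $\Lambda_{tj}-1$ are martingale differences, hence orthogonal. Each has variance at most $e^{16w^2/\sigma^2}-1\le216w^2/\sigma^2$. The divergence in one window is thus at most

$$\mathbb E_0(\Lambda-1)^2\le\frac{216w^2}{\sigma^2(n-1)B}\le\frac{4000\lambda^2B}{n\sigma^2}.$$

Sum over $\lceil t/B\rceil$ windows and apply (15). ∎

**Remark 2.** In (b) the link of agent 1 may have weight $1/2$, so the bound does not depend on that link being weak. Receivers told when and where it appears could gain order $w^2/\sigma^2$ nats per window. Hiding this information loses a factor of order $nB$.

**Corollary 1.** Let Assumptions 1–4 hold, with $Q$ bounded by a constant and $B\le n\sigma^2/\lambda$. For $\epsilon\le1/(5n^2)$, the minimax number of rounds needed to reach mean-square error $\epsilon^2(G/L)^2$ at every agent is

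$$\tilde\Theta\Big(\frac{mn\sigma^2}{\lambda^2}\Big)\cdot\log\frac1\epsilon .$$

*Proof.* The upper bound is (13). Since $5n^2\epsilon^2\le\epsilon$, Theorem 3(a) forces $t\ge\frac{mn\sigma^2}{4\lambda^2}\ln\frac1\epsilon$. ∎

## 7 Discussions and Future Directions

### 7.1 Concluding Remarks

Persistent noise, saturation and unknown switching do not force a residual error or a sublinear rate, even together. They set a fixed price for each digit of the optimizer. On balanced networks, in the range of Corollary 1, that price is $mn\sigma^2/\lambda^2$ rounds up to logarithms. For $\sigma\ge1$, impulsive noise of unknown law costs only logarithmic factors more than Gaussian noise.

These are complexity results. The constants and logarithmic powers are large, and we make no claim about practical speed.

### 7.2 Future Research

We have not shown that the factor $\sqrt Q$, the term $B/\lambda$, or the factor $n^3$ in Theorem 2 is necessary. It is also open whether the rate of Theorem 1 survives without a common clock, or when the schedule reacts to the transmitted symbols.
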